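\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\widetilde}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Optimal dependence of invariant subspace perturbation bounds on the eigenvector condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a diagonalizable matrix and a diagonalizable perturbation of it, both of norm at most $a$. Under an eigengap assumption, Lyu and Wang bounded the change of an invariant subspace by a multiple of the condition number $\kappa(V_2)$ of the complementary left eigenvectors. We prove a smaller bound that holds in every unitarily invariant norm. In the spectral norm it is optimal within a factor of $4$, for all prescribed eigenvalues in the disk $|z|<a$ and all prescribed bounds on the condition numbers. We also determine the critical power of $\kappa(V_2)$ in bounds that do not depend on the order of the matrix. If the two groups of eigenvalues lie in fixed disjoint regular compact subsets of the disk, this power is a harmonic measure. It is less than one unless the set containing the complementary eigenvalues surrounds a point of the other set. For real eigenvalues with gap $\delta\le a/2$, the critical power is $1-\frac4\pi\arctan(\delta/a)$.

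\medskip
\textbf{MSC Classification Codes.} 47A15, 47A55, 15A24, 30C85
\end{abstract}

\section{Introduction}
Let $A$ and $\W A=A+\Delta A$ be diagonalizable matrices in $\CC^{n,n}$, with eigen-decompositions
\begin{equation}\label{eq:dec}
A[X_1,X_2]=[X_1,X_2]\begin{pmatrix}\Lambda_1&\\&\Lambda_2\end{pmatrix},\qquad
\W A[\W X_1,\W X_2]=[\W X_1,\W X_2]\begin{pmatrix}\W\Lambda_1&\\&\W\Lambda_2\end{pmatrix}.
\end{equation}
Here $X_1$ and $\W X_1$ have $r$ columns, $1\le r<n$. The left eigenvectors of $A$ are the columns of $[V_1,V_2]=([X_1,X_2]^{-1})^*$. Let $\Theta$ be the diagonal matrix of principal angles between the invariant subspaces spanned by $X_1$ and by $\W X_1$. We ask how large $\|\sin\Theta\|/\|\Delta A\|$ can be, given the eigenvalues, a bound on the norms of the two matrices, and the condition numbers $\kappa(\cdot)$ of the eigenvector blocks.

\subsection{Motivation}
For Hermitian matrices, and more generally for normal ones, the answer is of the order of the reciprocal eigengap \cite{DK,BDM}. For general matrices the governing quantity is Stewart's separation \cite{Stewart}; see also \cite{Varah,KK}. The separation requires full knowledge of two diagonal blocks of a Schur form. The usual way to estimate it from the gap loses the product $\kappa(X_1)\kappa(V_2)$.

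Lyu and Wang asked for the tight relation between the angles and the condition numbers, and showed that the first factor of this product can be dropped. Let $\mu_1,\dots,\mu_r$ be the diagonal entries of $\W\Lambda_1$, let $\delta_j>0$ be the distance from $\mu_j$ to the spectrum of $\Lambda_2$, and let $\rho$ be the spectral radius of $\Lambda_2$. Their main result \cite[Theorem 3.1]{LW} is
\begin{equation}\label{eq:LW}
\|\sin\Theta\|\le\frac{\kappa(V_2)\|\Delta A\|_F}{a_0}\prod_{j=1}^r\Big(1+\frac{a_0}{\delta_j}\Big),\qquad a_0=\|A\|+\|\Delta A\|+\rho .
\end{equation}
They also gave examples, with gaps tending to zero, which show that neither the $r$th power of the gap nor the factor $\kappa(V_2)$ can simply be deleted.

Related estimates use different information. Gil' \cite{Gil} bounds solutions of Sylvester equations through the departure from normality. Nevanlinna \cite{Nev} uses polynomials that separate the two spectra, and characterizes their existence by polynomial hulls. Sharp resolvent estimates for a contraction with given eigenvalues are obtained from interpolation theory in \cite{Nik,Szehr,SZ}, with no constraint on the eigenvectors. To our knowledge, \eqref{eq:LW} and the classical product bound give the best known dependence on the condition numbers. The next example shows that both can be far from the truth even when $r=1$ and the gap is large.

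\begin{example}\label{ex:shift}
Define $T\in\CC^{m,m}$, $m\ge2$, by $Te_{k+1}=e_k$ for $k<m$ and $Te_1=4^{-m}e_m$, and let
\[
A=\begin{pmatrix}1/2&0\\0&T\end{pmatrix},\qquad \Delta A=\begin{pmatrix}0&0\\y&0\end{pmatrix},\qquad r=1 .
\]
The eigenvalues $\lambda$ of $T$ satisfy $\lambda^m=4^{-m}$, so the gap is $1/4$. The eigenvectors $(1,\lambda,\dots,\lambda^{m-1})^\top$ give $\kappa(V_2)=4^{m-1}$, and no rescaling lowers this value because $\|T^{m-1}\|=1$. Thus \eqref{eq:LW} is of order $4^m\|\Delta A\|$. On the other hand, $\tan\Theta$ is the length of $(\frac12I-T)^{-1}y$, and
\[
(\tfrac12I-T)^{-1}=\frac1{1-2^{-m}}\sum_{k=0}^{m-1}2^{k+1}T^k
\]
has norm between $2^m$ and $2^{m+1}$. The true sensitivity is therefore of order $\kappa(V_2)^{1/2}$.
\end{example}

\subsection{Contribution}
We use the norm bound and the condition numbers jointly. This leads to the following results.
\begin{itemize}
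\item Theorem \ref{thm:main} gives a bound in every unitarily invariant norm that implies \eqref{eq:LW}. In the spectral norm, no bound based on the same data is better by more than a factor of $4$, at any configuration of eigenvalues strictly inside the disk given by the norm bound.
\item Theorem \ref{thm:explicit} gives closed forms. One is optimal up to an absolute constant among bounds that depend only on the norm bound, the gap, $r$ and $\kappa(V_2)$, when the gap is at most half the norm bound. Another, for dominant subspaces, contains only a fractional power of $\kappa(V_2)$.
\item Theorem \ref{thm:power} identifies the critical powers of the condition numbers when the eigenvalues lie in fixed regular compact sets, both for \eqref{eq:LW} and for the product bound. Corollary \ref{cor:real} computes the first of these for real spectra. We do not decide whether the bounds hold at the critical powers themselves.
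\end{itemize}
Section \ref{sec:not} contains the definitions. Section \ref{sec:main} states the results, shows their tightness, and then proves the upper bounds. Real spectra are treated in the appendix.

\section{Notation \& Assumptions}\label{sec:not}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\ui{\cdot}$ for an arbitrary unitarily invariant norm on $\CC^{n,n}$, smaller matrices being padded with zeros. Also, $\kappa(Z)=\sigma_{\max}(Z)/\sigma_{\min}(Z)$, $u\cdot v=\sum_iu_iv_i$, and $\|g\|_K=\sup_K|g|$ for a scalar or vector function $g$. Let $\Sigma_1=\{\mu_1,\dots,\mu_r\}$ be the spectrum of $\W\Lambda_1$ and $\Sigma_2$ that of $\Lambda_2$. The eigenvectors in \eqref{eq:dec} may be scaled in any way, for instance to unit length as in \cite{LW}.

\medskip
\textbf{Assumption 1 [Eigengap]:} $\dist(\Sigma_1,\Sigma_2)\ge\delta>0$.

\textbf{Assumption 2 [Size and conditioning]:} $\|A\|\le a$, $\|\W A\|\le a$, $\kappa(\W X_1)\le\kappa_1$ and $\kappa(V_2)\le\kappa_2$.

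\medskip
Assumption 1 is the hypothesis of \eqref{eq:LW}, and Assumption 2 only names three parameters. The perturbation need not be small. We put $D=\{z:|z|<a\}$.

For a finite set $\Sigma\subset\overline D$, a function $u:\Sigma\to\CC^p$ and $\kappa\ge1$, let
\[
N_\kappa(u)=\inf_g\big\{\|g\|_D+\kappa\|u-g\|_\Sigma\big\},
\]
where $g$ runs over the $\CC^p$-valued polynomials. Thus the condition number is charged only for the part of $u$ that is not matched by $g$. Let $F(\lambda,\mu)=1/(\mu-\lambda)$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\big\{N_{\kappa_2}(u)N_{\kappa_1}(v):\ u(\lambda)\cdot v(\mu)=F(\lambda,\mu)\text{ on }\Sigma_2\times\Sigma_1\big\}.
\end{equation}
The infimum is over all $p$ and all $u:\Sigma_2\to\CC^p$, $v:\Sigma_1\to\CC^p$. It depends only on the data $(a,\Sigma_1,\Sigma_2,\kappa_1,\kappa_2)$, and it is positive since $N_\kappa(u)\ge\|u\|_\Sigma$. The norm $N_\kappa$ is a $K$-functional in the sense of Peetre \cite{BL}, and \eqref{eq:Gamma} is modelled on the Grothendieck--Haagerup description of Schur multipliers \cite{Paulsen,Pisier}.

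We call a nonempty compact set $K\subset D$ \emph{regular} if there is a continuous function $\omega_K:\CC\to[0,1]$ that equals $1$ on $K$, vanishes outside $D$, and is harmonic in $D\setminus K$. This function is the harmonic measure of $K$. Finite unions of compact connected sets, each with more than one point, are regular \cite[Chapter 4]{Ransford}. By the maximum principle, $\omega_K(z)<1$ exactly when $z$ lies in the unbounded component of $\CC\setminus K$.

Finally we recall the standard reduction to a Sylvester equation. Take QR decompositions $\W X_1=Q_1R_1$ and $V_2=Q_2R_2$, and set
\[
B=Q_1^*\W AQ_1=R_1\W\Lambda_1R_1^{-1},\qquad T=Q_2^*AQ_2=(R_2^*)^{-1}\Lambda_2R_2^* .
\]
These matrices have norm at most $a$, and they have eigenvector matrices with condition numbers at most $\kappa_1$ and $\kappa_2$, respectively. The columns of $Q_2$ span the orthogonal complement of the range of $X_1$, so $Y=Q_2^*Q_1$ satisfies $\ui Y=\ui{\sin\Theta}$. From $\W AQ_1=Q_1B$ and $Q_2^*A=TQ_2^*$ we get
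\begin{equation}\label{eq:syl}
YB-TY=C,
\end{equation}
where $C=Q_2^*\Delta AQ_1$ and $\ui C\le\ui{\Delta A}$. Passing to eigenvector bases shows that, for any right-hand side $C$ and any factorization $F=u\cdot v$, the unique solution of \eqref{eq:syl} is
\begin{equation}\label{eq:sol}
Y=\sum_iu_i(T)\,C\,v_i(B).
\end{equation}

\section{Main results}\label{sec:main}
The first theorem identifies $\Gamma$ with the worst-case sensitivity, up to a factor of $4$.

\begin{theorem}\label{thm:main}
\textup{(a)} Under Assumptions 1 and 2,
\begin{equation}\label{eq:main}
\ui{\sin\Theta}\le\Gamma\,\ui{\Delta A}.
\end{equation}
\textup{(b)} Let $a>0$ and $\kappa_1,\kappa_2\ge1$, and let $\Sigma_1,\Sigma_2$ be any disjoint nonempty finite subsets of the open disk $D$. For every $c<\Gamma/4$ there are matrices $A,\W A$ with these data, with $r=\#\Sigma_1$, $n=\#\Sigma_1+\#\Sigma_2$ and $\Delta A$ arbitrarily small, such that $\|\sin\Theta\|>c\|\Delta A\|$.
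\end{theorem}

The next bounds are explicit and do not involve $\kappa_1$.

\begin{theorem}\label{thm:explicit}
Suppose that Assumptions 1 and 2 hold.

\textup{(a)} With $\rho$ and $\delta_j$ as in \eqref{eq:LW},
\[
\Gamma\le\frac{\kappa_2}{a+\rho}\Big[\prod_{j=1}^r\Big(1+\frac{a+\rho}{\delta_j}\Big)-1\Big].
\]

\textup{(b)} With $q=a/\delta+\delta/(4a)$,
\[
\Gamma\le\frac{2\kappa_2}{\delta}\sum_{j=0}^{r-1}q^j .
\]
If $\delta\le a/2$, the least constant $G=G(a,\delta,r,\kappa_2)$ such that $\|\sin\Theta\|\le G\|\Delta A\|$ for all pairs with these four parameters satisfies
\begin{equation}\label{eq:G}
\frac15\,\frac{\kappa_2q^{r-1}}{\delta}\le G\le4\,\frac{\kappa_2q^{r-1}}{\delta}.
\end{equation}

\textup{(c)} If $0<\theta\le1$ and $\rho_\theta:=a^{1-\theta}\rho^\theta<\min_j|\mu_j|$, then
\[
\ui{\sin\Theta}\le\frac{\kappa_2^\theta\,\ui{\Delta A}}{a+\rho_\theta}\Big[\prod_{j=1}^r\Big(1+\frac{a+\rho_\theta}{|\mu_j|-\rho_\theta}\Big)-1\Big].
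\]
\end{theorem}

\begin{remark}
Take $a=\max\{\|A\|,\|\W A\|\}$, so that $a+\rho\le a_0$. The bound in (a) is nondecreasing in $a+\rho$. Hence \eqref{eq:main} implies \eqref{eq:LW}, with $\|\Delta A\|$ in place of $\|\Delta A\|_F$. Part (c) applies with some $\theta<1$ whenever $\rho<\min_j|\mu_j|$. In Example \ref{ex:shift} it applies with any $\theta>1/2$ once $\Delta A$ is small.
\end{remark}

Fractional powers are not special to dominant subspaces.

\begin{theorem}\label{thm:power}
Let $K_1,K_2\subset D$ be disjoint nonempty compact sets, with $K_2$ regular. Consider all pairs $A,\W A$, of any order $n$, that satisfy Assumptions 1 and 2 with $\Sigma_i\subset K_i$. The constants $c$ below may depend only on $K_1/a$, $K_2/a$ and the exponents.

\textup{(a)} Let $\theta=\max_{K_1}\omega_{K_2}$. For every $t>\theta$ there is a $c$ such that
\begin{equation}\label{eq:one}
\ui{\sin\Theta}\le c^r\kappa_2^t\,\ui{\Delta A}/a .
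\end{equation}
For $0<t<\theta$ there is no such $c$, even for $r=1$ and the spectral norm.

\textup{(b)} Suppose that $K_1$ is regular too. Put $L_i(s)=\{\omega_{K_i}\ge s\}$ for $0<s<1$, and $L_i(1)=K_i$. Let $s,t\in(0,1]$. If $L_1(s)\cap L_2(t)=\emptyset$, there is a $c$ such that, for all $r$,
\begin{equation}\label{eq:two}
\ui{\sin\Theta}\le c\,\kappa_1^s\kappa_2^t\,\ui{\Delta A}/a .
\end{equation}
If $K_1\cup\{\omega_{K_1}>s\}$ meets $K_2\cup\{\omega_{K_2}>t\}$, there is no such $c$ for the spectral norm.
\end{theorem}

In (a) we have $\theta<1$ unless a point of $K_1$ lies in a bounded component of $\CC\setminus K_2$. This is the same geometric condition that governs polynomial separation in \cite[Theorem 1.4]{Nev}.

\begin{example}
Let $a=1$, let $K_2$ be the closed disk with diameter $[2/7,2/3]$, and let $K_1=-K_2$. Then $L_2(t)=\{z:|2z-1|\le4^{-t}|2-z|\}$, which lies in the open right half-plane when $t>1/2$. Moreover $\omega_{K_1}(0)=\omega_{K_2}(0)=1/2$. So the product $\kappa_1\kappa_2$ can be replaced by $(\kappa_1\kappa_2)^t$ for every $t>1/2$ and for no $t<1/2$.
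\end{example}

\begin{corollary}\label{cor:real}
Let $0<\delta\le a/2$ and $\theta_*=1-\frac4\pi\arctan(\delta/a)$. Consider all pairs that satisfy Assumptions 1 and 2 with $\Sigma_1,\Sigma_2\subset\mathbb R$. For every $t>\theta_*$, \eqref{eq:one} holds with a constant $c=c(\delta/a,t)$. For $0<t<\theta_*$ there is no such constant, even for $r=1$ and the spectral norm.
\end{corollary}

Note that $\theta_*\to1$ as $\delta/a\to0$, which is consistent with the small-gap examples of \cite{LW}.

\begin{remark}
All our upper bounds are proved as bounds for the solution operator of \eqref{eq:syl}. Applied with $\Lambda_1,X_1$ in place of $\W\Lambda_1,\W X_1$, they give lower bounds for the separation of the unperturbed blocks, which is the input required in \cite{Stewart,KK}.
\end{remark}

The statements are invariant under scaling, so we take $a=1$ in all proofs.

\subsection{Tightness of the bounds}
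\subsubsection*{The bound \eqref{eq:main} is tight for every choice of the data}
We use a separation argument of the kind introduced by Grothendieck and Pietsch (see \cite{Pisier}) to construct inner products on the functions on $\Sigma_1$ and on $\Sigma_2$. Multiplication by $z$ in these two spaces supplies the required matrices.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Step 1: a quadratic version of $\Gamma$.} For $u:\Sigma_2\to\CC^p$ and a $\CC^p$-valued polynomial $g$, define on $\overline D\times\Sigma_2$
\[
e_{u,g}(z,\lambda)=|g(z)|^2+(\kappa_2^2-1)|u(\lambda)-g(\lambda)|^2+|u(\lambda)|^2 .
\]
Define $e_{v,h}$ on $\overline D\times\Sigma_1$ in the same way, using $\kappa_1$. With $\xi=1-\kappa_2^{-2}$ we have $u-\xi g=\xi(u-g)+(1-\xi)u$, so convexity gives
\[
\kappa_2^2|u-\xi g|^2\le(\kappa_2^2-1)|u-g|^2+|u|^2 .
\]
Using $\xi g$ in the definition of $N_{\kappa_2}$, we get $N_{\kappa_2}(u)^2\le2\max e_{u,g}$. Likewise $N_{\kappa_1}(v)^2\le2\max e_{v,h}$. For a function $f$ on $\Sigma_2\times\Sigma_1$, set
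\[
\gamma(f)=\inf\{\max e_{u,g}+\max e_{v,h}:\ f=u\cdot v,\ \ g,h\text{ polynomials}\}.
\]
Then $\gamma(F)\ge\Gamma$. Concatenating and rescaling the tuples $(u,g,v,h)$ shows that $\gamma$ is subadditive and positively homogeneous. By the Hahn--Banach theorem there is a complex linear functional $\Psi$ with $\re\Psi\le\gamma$ and $\re\Psi(F)=\gamma(F)$.

\emph{Step 2: two inner products.} The functions
\[
e_{u,g}(z,\lambda)+e_{v,h}(w,\mu)-\re\Psi(u\cdot v)
\]
are continuous on the compact space $\overline D\times\Sigma_2\times\overline D\times\Sigma_1$. They form a convex cone, again by concatenation and rescaling, and each has a nonnegative maximum. Separating this cone from the open cone of strictly negative functions gives a probability measure against which all of them have nonnegative integral. Let $m_2,\nu_2,m_1,\nu_1$ be its four marginals. Fix $\eta>0$, and enlarge each $\nu_i$ so that every point of $\Sigma_i$ has positive mass and the total mass is at most $1+\eta$. For a scalar function $u$ on $\Sigma_i$, define
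\[
[u]_i^2=\inf_g\Big\{\int|g|^2dm_i+(\kappa_i^2-1)\int|u-g|^2d\nu_i\Big\}+\int|u|^2d\nu_i ,
\]
where $g$ runs over the scalar polynomials. The infimum is the squared distance from a linear image of $u$ to a fixed subspace of $L^2(m_i)\oplus L^2(\nu_i)$. Hence $[\cdot]_i$ is a Hilbert space norm. By construction, $\re\Psi(uv)\le[u]_2^2+[v]_1^2$ for scalar $u$ on $\Sigma_2$ and $v$ on $\Sigma_1$. Rescaling and rotating $u$ and $v$ gives
\begin{equation}\label{eq:Psi}
|\Psi(uv)|\le2[u]_2[v]_1 .
\end{equation}
These norms satisfy
\begin{equation}\label{eq:props}
\|u\|_{L^2(\nu_i)}\le[u]_i\le\kappa_i\|u\|_{L^2(\nu_i)},\qquad [\mathbf 1]_i^2\le2+\eta,\qquad [zu]_i<[u]_i\ \ (u\ne0).
\end{equation}
The first two upper bounds follow by taking $g=0$ and $g=1$. For the last, replacing $g$ by $zg$ shows that the infimum does not increase, while the term $\int|u|^2d\nu_i$ strictly decreases because $\Sigma_i\subset D$.

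\emph{Step 3: the Sylvester equation.} Choose an orthonormal basis for $[\cdot]_i$. Let $M_i$ be the matrix of multiplication by $z$, and let $x_i$ be the coordinate vector of $\mathbf 1$. By \eqref{eq:props}, $\|M_i\|<1$ and $|x_i|^2\le2+\eta$. The eigenvalues of $M_i$ are the points of $\Sigma_i$. The indicator functions of these points, normalized in $L^2(\nu_i)$, give an eigenvector matrix with singular values in $[1,\kappa_i]$.

A function $u$ on $\Sigma_i$ has coordinate vector $u(M_i)x_i$. Put $B=M_1$ and $T=M_2^\top$; transposition preserves the properties just listed. By \eqref{eq:Psi} there is a matrix $C$ with $\|C\|\le2$ and
\[
\Psi(uv)=x_2^\top u(T)\,C\,v(B)x_1\qquad\text{for all scalar }u,v.
\]
Let $Y$ solve $YB-TY=C$. By \eqref{eq:sol}, $x_2^\top Yx_1=\Psi(F)$. Hence $C\neq0$ and
\begin{equation}\label{eq:ratio}
\frac{\|Y\|}{\|C\|}\ge\frac{\gamma(F)}{4+2\eta}\ge\frac{\Gamma}{4+2\eta}.
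\end{equation}

\emph{Step 4: the perturbation.} For small $\epsilon>0$ let
\[
A=\begin{pmatrix}B&0\\0&T\end{pmatrix},\quad
U=\exp\begin{pmatrix}0&-\epsilon Y^*\\\epsilon Y&0\end{pmatrix},\quad
\W A=U\begin{pmatrix}B&\epsilon(Y^*T-BY^*)\\0&T\end{pmatrix}U^* .
\]
The matrix $U$ is unitary. Both $A$ and $\W A$ have simple spectrum $\Sigma_1\cup\Sigma_2$ and norm less than $1$. We may take $\W X_1=UX_1$, so Assumption 2 holds. Expanding in $\epsilon$ gives
\[
\Delta A=\epsilon\begin{pmatrix}0&0\\C&0\end{pmatrix}+O(\epsilon^2),\qquad\|\sin\Theta\|=\epsilon\|Y\|+O(\epsilon^2).
\]
The claim follows from \eqref{eq:ratio} by choosing first $\eta$ and then $\epsilon$ small.
\end{proof}

\begin{remark}
The proof shows that $\gamma(F)$ may replace $\Gamma$ in both parts of Theorem \ref{thm:main} when $\Sigma_1,\Sigma_2\subset D$. This number is the value of a semidefinite program. Indeed, by the Nevanlinna--Pick theorem, vectors $g_\lambda$ are the values of an analytic function with $\|g\|_D^2\le s$ exactly when the matrix $[(s-\langle g_\lambda,g_{\lambda'}\rangle)/(1-\lambda\overline{\lambda'})]$ is positive semidefinite. This matrix and all other expressions in the definition of $\gamma(F)$ are linear in $s$ and in the Gram matrix of the vectors $u(\lambda),g(\lambda),\overline{v(\mu)},\overline{h(\mu)}$.
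\end{remark}

\begin{remark}
If the eigenvectors of a block must have unit length, as in \cite{LW}, the lower bound persists after the multiplicities in that block are doubled. Suppose its eigenvector matrix has columns $w_k$ and singular values in $[1,\kappa]$. For each $k$, add a new coordinate direction with the same eigenvalue as $w_k$, and take a vector $w_k'$ in that direction with $|w_k'|^2=1+\kappa^2-|w_k|^2$. The eigenvectors $(w_k\pm w_k')/\sqrt2$ all have the same length, and their matrix still has singular values in $[1,\kappa]$. It remains to pad $C$ and $Y$ with zeros.
\end{remark}

The other lower bounds come from testing $F$ against measures. For a complex measure $\sigma$ with total variation $\|\sigma\|_1$, write $\sigma(f)=\int f\,d\sigma$ and
\[
N^*_\kappa(\sigma)=\max\Big\{\sup_{\|g\|_D\le1}|\sigma(g)|,\ \|\sigma\|_1/\kappa\Big\},
\]
where $g$ runs over the scalar polynomials. Splitting $u=g+(u-g)$ and pairing with a unit vector gives $|\sigma(u)|\le N_\kappa^*(\sigma)N_\kappa(u)$ for vector-valued $u$. Hence, for $\sigma$ supported in $\Sigma_2$ and $\tau$ supported in $\Sigma_1$,
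\begin{equation}\label{eq:dual}
|(\sigma\otimes\tau)(F)|\le\Gamma\,N^*_{\kappa_2}(\sigma)N^*_{\kappa_1}(\tau).
\end{equation}

\subsubsection*{The joint dependence on $\delta$, $r$ and $\kappa_2$ is tight}
We prove the lower bound in \eqref{eq:G}. Let $b(z)=\prod_j(z-\mu_j)/(1-\bar\mu_jz)$, with distinct zeros $\mu_1,\dots,\mu_r\in D$, and let
\[
\tau(f)=\sum_{j=1}^rf(\mu_j)/b'(\mu_j).
\]
For a polynomial $g$ we have $\tau(g)=\frac1{2\pi i}\int_{|z|=1}(g/b)\,dz$. Thus $N^*_{\kappa_1}(\tau)\le1$ for large $\kappa_1$, and $\kappa_1$ is unrestricted in the definition of $G$. By partial fractions, $\tau(F(\lambda,\cdot))=\prod_j(-\bar\mu_j)-1/b(\lambda)$.

Let $\mu_0=-\delta/2$. On the circle $\lambda=\mu_0+\delta e^{i\phi}$, which lies in $|z|\le3/4$, put
\[
d\sigma=\kappa_2\,e^{ir\phi}\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)e^{ij\phi}\,\frac{d\phi}{2\pi}.
\]
The sum is the Fej\'er kernel, so $\|\sigma\|_1=\kappa_2$. Only positive frequencies occur in the density, so $\sigma$ annihilates polynomials. Thus $N^*_{\kappa_2}(\sigma)=1$. As all $\mu_j$ tend to $\mu_0$, the function $1/b$ tends uniformly on the circle to $(\alpha e^{-i\phi}+\delta/2)^r$, where $\alpha=1/\delta-\delta/4$. The integral of this limit against $\sigma$ is
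\[
\kappa_2\sum_{j=0}^r\frac jr\binom rj\alpha^j(\delta/2)^{r-j}=\kappa_2\alpha q^{r-1}.
\]
To obtain finite sets with gap at least $\delta$, enlarge the radius to $\delta'>\delta$, take the $\mu_j$ within $\delta'-\delta$ of $\mu_0$, and replace $\sigma$ by a Riemann sum. Polynomials with $\|g\|_D\le1$ are uniformly Lipschitz near the circle. So, as $\delta'\to\delta$ and the mesh tends to zero, $N^*_{\kappa_2}(\sigma)\to1$ and $|(\sigma\otimes\tau)(F)|\to\kappa_2\alpha q^{r-1}$. Theorem \ref{thm:main}(b) and \eqref{eq:dual} now give
\[
G\ge\frac14\kappa_2\alpha q^{r-1}\ge\frac{15}{64}\,\frac{\kappa_2q^{r-1}}\delta,
\]
which implies the lower bound in \eqref{eq:G}.

\subsubsection*{The exponents in Theorem \ref{thm:power} cannot be lowered}
The argument is a dyadic decomposition, as in the classical inverse theorems of approximation theory (see \cite{BL}).

\begin{lemma}\label{lm:meas}
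Let $K\subset D$ be compact and $t>0$. Suppose that $z_0\in K$, or that $K$ is regular and $\omega_K(z_0)>t$. Then there are finitely supported measures $\sigma_0,\sigma_1,\dots$ on $K$ such that, with $\sigma_{-1}=0$,
\[
\sigma_k(1)\to1,\qquad\sum_{k\ge0}2^{kt}N^*_{2^k}(\sigma_k-\sigma_{k-1})<\infty,\qquad2^{kt}N^*_{2^k}\big((z-z_0)\sigma_k\big)\to0 .
\]
\end{lemma}

\begin{proof}
If $z_0\in K$, let every $\sigma_k$ be the unit mass at $z_0$. Otherwise put $w=\omega_K(z_0)>t$. By Cauchy's estimates there is a finite set $S_k\subset K$ such that $\|g\|_K\le\|g\|_{S_k}+2^{-k}\|g\|_D$ for all polynomials $g$. The maximum principle for $\log|g|$ on $D\setminus K$ (the two-constants theorem) gives
\[
|g(z_0)|\le\|g\|_D^{1-w}\|g\|_K^w\le2^{-kw}\max\{\|g\|_D,2^k\|g\|_K\}\le2^{-kw}\big(\|g\|_D+2^k\|g\|_{S_k}\big).
\]
Extend the functional $(g,g|_{S_k})\mapsto g(z_0)$ to all pairs consisting of a polynomial and a function on $S_k$, by the Hahn--Banach theorem. Its second component is a measure $\sigma_k$ on $S_k$ with
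\[
\|\sigma_k\|_1\le2^{k(1-w)},\qquad|\sigma_k(g)-g(z_0)|\le2^{-kw}\|g\|_D .
\]
It follows that $\sigma_k(1)\to1$, that $N^*_{2^k}(\sigma_k-\sigma_{k-1})\le3\cdot2^{-kw}$ for $k\ge1$, and that $N^*_{2^k}((z-z_0)\sigma_k)\le2\cdot2^{-kw}$. Since $w>t$, the lemma follows.
\end{proof}

Suppose that \eqref{eq:two} holds in the spectral norm, and that $z_0$ lies in both $K_1\cup\{\omega_{K_1}>s\}$ and $K_2\cup\{\omega_{K_2}>t\}$. By Theorem \ref{thm:main}(b), $\Gamma\le4c\kappa_1^s\kappa_2^t$ for all finite $\Sigma_i\subset K_i$ and all $\kappa_i\ge1$. So \eqref{eq:dual} gives
\begin{equation}\label{eq:test}
|(\sigma\otimes\tau)(F)|\le4c\cdot2^{jt}N^*_{2^j}(\sigma)\cdot2^{ks}N^*_{2^k}(\tau)\qquad(j,k\ge0)
\end{equation}
for all finitely supported $\sigma$ on $K_2$ and $\tau$ on $K_1$. Take $\sigma_k$ from Lemma \ref{lm:meas} for $(K_2,t)$, and $\tau_k$ for $(K_1,s)$. Since $(\mu-\lambda)F=1$,
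\[
\sigma_k(1)\tau_k(1)=\big(\sigma_k\otimes(z-z_0)\tau_k\big)(F)-\big((z-z_0)\sigma_k\otimes\tau_k\big)(F).
\]
In the first term on the right, write $\sigma_k=\sum_{j\le k}(\sigma_j-\sigma_{j-1})$ and apply \eqref{eq:test} to each summand. The term is then at most a constant times $2^{ks}N^*_{2^k}((z-z_0)\tau_k)$ in modulus, so it tends to $0$. By symmetry, so does the second term. The left side tends to $1$, a contradiction. This proves the negative statement in Theorem \ref{thm:power}(b).

For the negative statement in (a), choose $z_0\in K_1$ with $\omega_{K_2}(z_0)>t$, and run the same argument with $K_1$ replaced by $\{z_0\}$ and $s=1$. Only pairs with $r=1$ are used.

\subsection{Proof of the upper bounds}
We return to the matrices $B,T,Y,C$ of Section \ref{sec:not}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $F=u\cdot v$. We claim that the block row and the block column formed by $u_1(T),\dots,u_p(T)$ both have norm at most $N_{\kappa_2}(u)$. Write $u=g+(u-g)$. The matrix-valued von Neumann inequality \cite{Paulsen} states that $\|[g_{ij}(T)]\|\le\sup_D\|[g_{ij}(z)]\|$ for a contraction $T$ and polynomials $g_{ij}$. So $g$ contributes at most $\|g\|_D$. Diagonalizing $T$ shows that $u-g$ contributes at most $\kappa_2\|u-g\|_{\Sigma_2}$. This proves the claim, and the same argument applies to $v$ and $B$.

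The right side of \eqref{eq:sol} is the product of a block row, $I_p\otimes C$ and a block column. Hence the map $C\mapsto Y$ has norm at most $N_{\kappa_2}(u)N_{\kappa_1}(v)$ for the spectral norm. So does its adjoint under the trace pairing, $Z\mapsto\sum_iv_i(B)Zu_i(T)$. The same bound therefore holds for $C\mapsto Y$ in the trace norm $\|\cdot\|_{\rm tr}$. The sum of the $k$ largest singular values of $C$ equals $\min\{\|C'\|_{\rm tr}+k\|C''\|:C=C'+C''\}$, so the bound holds in every Ky Fan norm. By Fan's dominance theorem it holds in every unitarily invariant norm \cite[Chapter IV]{Bhatia}. Taking the infimum over $u$ and $v$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:explicit}]
If $F=\sum_ju_jv_j$ on $\Sigma_2\times\Sigma_1$, with each $v_j$ analytic near $\overline D$, then
\begin{equation}\label{eq:sum}
\Gamma\le\kappa_2\sum_j\|u_j\|_{\Sigma_2}\|v_j\|_D .
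\end{equation}
To see this, rescale the nonzero terms so that $\|u_j\|_{\Sigma_2}=\|v_j\|_D$. Then take $g=0$ for $u$, and Taylor polynomials for $v$.

(a) Newton's interpolation formula plays the role of the characteristic polynomial in \cite{LW}. For $\mu\in\Sigma_1$ it gives
\begin{equation}\label{eq:newton}
\frac1{\mu-\lambda}=\sum_{j=1}^r\ \prod_{i\le j}(\mu_i-\lambda)^{-1}\prod_{i<j}(\mu_i-\mu).
\end{equation}
For $z\in D$ we have $|\mu_i-z|\le1+|\mu_i|\le1+\rho+\delta_i$. Now apply \eqref{eq:sum} and the telescoping identity
\begin{equation}\label{eq:tele}
\sum_{j=1}^r\frac1{d_j}\prod_{i<j}\Big(1+\frac x{d_i}\Big)=\frac1x\Big[\prod_{j=1}^r\Big(1+\frac x{d_j}\Big)-1\Big]
\end{equation}
with $x=1+\rho$ and $d_j=\delta_j$.

(b) Since $\Gamma$ is nondecreasing in $a$ and the bound is continuous in $a$, we may assume that $\Sigma_1,\Sigma_2\subset D$. With $b_j(z)=(z-\mu_j)/(1-\bar\mu_jz)$ we have
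\[
\frac1{z-\lambda}=\frac{1-|\mu_j|^2}{(\mu_j-\lambda)(1-\bar\mu_jz)}+\frac{b_j(z)}{b_j(\lambda)}\cdot\frac1{z-\lambda}.
\]
Iterate this for $j=1,\dots,r$. The remainder vanishes for $z\in\Sigma_1$, so $F=\sum_ju_jv_j$ with
\[
u_j(\lambda)=\frac1{\mu_j-\lambda}\prod_{i<j}\frac1{b_i(\lambda)},\qquad v_j(z)=\frac{1-|\mu_j|^2}{1-\bar\mu_jz}\prod_{i<j}b_i(z).
\]
Clearly $\|v_j\|_D\le2$. If $d=|\lambda-\mu_i|\in[\delta,2]$, then $|\lambda|^2+|\mu_i|^2\ge d^2/2$, and so
\[
|1-\bar\mu_i\lambda|^2=d^2+(1-|\lambda|^2)(1-|\mu_i|^2)\le d^2+(1-d^2/4)^2=(1+d^2/4)^2 .
\]
Hence $1/|b_i(\lambda)|\le1/d+d/4\le q$ and $\|u_j\|_{\Sigma_2}\le q^{j-1}/\delta$. Now \eqref{eq:sum} gives the bound on $\Gamma$. If $\delta\le1/2$, then $q\ge2$, and the upper bound in \eqref{eq:G} follows.

(c) Let $P=(R_2R_2^*)^{1/2}$. Then $\kappa(P)\le\kappa_2$, and $PTP^{-1}$ is unitarily similar to $\Lambda_2$. We apply the three lines theorem to $\zeta\mapsto P^\zeta TP^{-\zeta}$, as in the usual proof of the Heinz inequality, and obtain $\|P^\theta TP^{-\theta}\|\le\|T\|^{1-\theta}\rho^\theta\le\rho_\theta$. With $d_i=|\mu_i|-\rho_\theta$ it follows that
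\[
\Big\|\prod_{i\le j}(\mu_iI-T)^{-1}\Big\|\le\frac{\kappa_2^\theta}{d_1\cdots d_j},\qquad\|\mu_iI-B\|\le1+\rho_\theta+d_i .
\]
Insert \eqref{eq:newton} into \eqref{eq:sol}, and use \eqref{eq:tele} with $x=1+\rho_\theta$.
\end{proof}

For general sets, the maximum principle takes the place of the three lines theorem.

\begin{lemma}\label{lm:res}
Let $K\subset D$ be regular and let $\epsilon,d>0$. There is a constant $c=c(K,\epsilon,d)$ with the following property. If $M$ is a contraction with spectrum in $K$ and an eigenvector matrix of condition number at most $\kappa$, then
\[
\|(zI-M)^{-1}\|\le c\,\kappa^{\omega_K(z)+\epsilon}\qquad\text{whenever }\dist(z,K)\ge d .
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon<1$. Let $\beta=\max_K|z|<1$. Then $\|M^k\|\le\min\{1,\kappa\beta^k\}\le(\kappa\beta^k)^\epsilon$, so the Neumann series gives $\|(zI-M)^{-1}\|\le\kappa^\epsilon/(1-\beta^\epsilon)$ for $|z|\ge1$. Choose $0<\eta<d$ such that $\omega_K\ge1-\epsilon$ at all points within distance $\eta$ of $K$. Where $\dist(z,K)=\eta$, diagonalization gives $\|(zI-M)^{-1}\|\le\kappa/\eta\le\kappa^{\omega_K(z)+\epsilon}/\eta$. Put $c=\max\{1/\eta,1/(1-\beta^\epsilon)\}$. The function
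\[
\log\|(zI-M)^{-1}\|-(\omega_K(z)+\epsilon)\log\kappa
\]
is subharmonic on $\{z\in D:\dist(z,K)>\eta\}$, continuous on its closure, and at most $\log c$ on its boundary. Hence it is at most $\log c$ on the whole set.
\end{proof}

We combine this with Rosenblum's formula \cite{Rosenblum}: if a cycle $\mathcal C$ has winding number $1$ about $\Sigma_1$ and $0$ about $\Sigma_2$, then
\begin{equation}\label{eq:ros}
Y=\frac1{2\pi i}\int_{\mathcal C}(zI-T)^{-1}C(zI-B)^{-1}dz .
\end{equation}

\begin{lemma}\label{lm:local}
Suppose that $(zI-T)^{-1}$ exists and has norm at most $R$ on each of the disks $|z-\mu_j|\le\eta$, where $\eta>0$. Then $\ui Y\le rR(1+2/\eta)^{r-1}\ui C$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the boundary of the union of these disks. Its length is at most $2\pi r\eta$, and its points are at distance at least $\eta$ from every $\mu_j$. Since $|\det|$ is the product of the singular values, on $\mathcal C$ we have
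\[
\|(zI-B)^{-1}\|\le\frac{\|zI-B\|^{r-1}}{|\det(zI-B)|}\le\frac{(2+\eta)^{r-1}}{\eta^r}.
\]
The claim follows from \eqref{eq:ros}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:power}]
(a) Let $\epsilon=(t-\theta)/2$. Choose $0<\eta<\dist(K_1,K_2)/2$ such that $\omega_{K_2}\le\theta+\epsilon$ at all points within distance $\eta$ of $K_1$. At those points Lemma \ref{lm:res} bounds $\|(zI-T)^{-1}\|$ by a constant times $\kappa_2^t$. Lemma \ref{lm:local} then gives \eqref{eq:one}.

(b) The sets $L_1(s)$ and $L_2(t)$ are compact and disjoint. Fix a cycle $\mathcal C$ that avoids both, with winding number $1$ on the first and $0$ on the second. If $s<1$, then $\max_{\mathcal C}\omega_{K_1}<s$, and Lemma \ref{lm:res} bounds $\|(zI-B)^{-1}\|$ on $\mathcal C$ by a constant times $\kappa_1^s$. If $s=1$, the same bound follows by diagonalizing $B$. In the same way, $\|(zI-T)^{-1}\|$ is at most a constant times $\kappa_2^t$ on $\mathcal C$. Now \eqref{eq:ros} gives \eqref{eq:two}.
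\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BDM} R.~Bhatia, C.~Davis, and A.~McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. \emph{Linear Algebra Appl.}, 52/53:45--67, 1983.
\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{Gil} M.~Gil'. \emph{Operator Functions and Operator Equations}. World Scientific, 2018.
\bibitem{KK} M.~Karow and D.~Kressner. On a perturbation bound for invariant subspaces of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 35:599--618, 2014.
\bibitem{LW} H.~Lyu and R.~Wang. Perturbation of invariant subspaces for ill-conditioned eigensystem. arXiv:2203.00068, 2022.
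\bibitem{Nev} O.~Nevanlinna. Sylvester equations and polynomial separation of spectra. arXiv:1904.07549, 2019.
\bibitem{Nik} N.~K. Nikolski. Condition numbers of large matrices, and analytic capacities. \emph{St. Petersburg Math. J.}, 17:641--682, 2006.
\bibitem{Paulsen} V.~Paulsen. \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.
\bibitem{Pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Rosenblum} M.~Rosenblum. On the operator equation $BX-XA=Q$. \emph{Duke Math. J.}, 23:263--269, 1956.
\bibitem{Stewart} G.~W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.}, 15:727--764, 1973.
\bibitem{Szehr} O.~Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. arXiv:1305.7208, 2013.
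\bibitem{SZ} O.~Szehr and R.~Zarouf. Maximum of the resolvent over matrices with given spectrum. arXiv:1501.07007, 2015.
\bibitem{Varah} J.~M. Varah. On the separation of two matrices. \emph{SIAM J. Numer. Anal.}, 16:216--222, 1979.
\end{thebibliography}

\section{Appendix}
We compute the harmonic measure needed for real spectra and then prove Corollary \ref{cor:real}. As before, $a=1$.

\subsection{The disk with two slits}
For $-1<x<1$ and $0<d\le1/2$, remove from $D$ the real points at distance at least $d$ from $x$. Let $H(x,d)$ be the harmonic measure, at $x$, of the removed slits in the remaining domain.

\begin{lemma}\label{lm:slit}
$H(x,d)\le H(0,d)=1-\frac4\pi\arctan d$.
\end{lemma}

\begin{proof}
By symmetry assume $x\ge0$, and put $y=1-x^2$. The map $z\mapsto(z-x)/(1-xz)$ sends $x$ to $0$ and the slits to $(-1,-p_-]\cup[p_+,1)$. Here $p_-=d/(y+xd)$, while $p_+=d/(y-xd)$ if $x\le1-d$ and $p_+=1$ otherwise. Next, $J(z)=(z+1/z)/2$ maps this domain conformally onto the complement of $[-J(p_-),J(p_+)]$ in the Riemann sphere. It sends $0$ to $\infty$ and the unit circle to $[-1,1]$.

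Let $\ell=J(p_-)+J(p_+)$ be the length of the segment. Harmonic measure at $\infty$ is the arcsine distribution on it. Among subintervals of length $2$, the centered one has the least mass. Hence
\[
1-H(x,d)\ge\frac2\pi\arcsin\frac2\ell ,
\]
with equality at $x=0$. There $\ell=d+1/d$ and $\arcsin(2/\ell)=2\arctan d$.

It remains to show that $\ell\le d+1/d$ for all $x$. If $x\le1-d$, then $\ell=y/d+dy/(y^2-x^2d^2)$, and
\[
d+\frac1d-\ell=\frac{x^2(y^2-d^2-d^4)}{d(y^2-x^2d^2)}\ge0,
\]
because $y\ge d(2-d)$ and $(2-d)^2\ge1+d^2$. For $x\ge1-d$ we have $p_+=1$, and $p_-$ increases with $x$ since $1-d\ge d/2$. So $\ell$ decreases on this range.
\end{proof}

\subsection{Proof of Corollary \ref{cor:real}}
Let $\theta_*<t'<t$. Choose $a'>1$ and $0<d<\delta$ such that $H(0,d/a')<t'$. For each $x\in[-1,1]$ let $K_x=[-\beta,\beta]\setminus(x-d,x+d)$, where $\beta\in(1,a')$ is different from $|x\pm d|$. This set is regular in the disk $|z|<a'$; let $\omega_x$ be its harmonic measure there. By the maximum principle and Lemma \ref{lm:slit},
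\[
\omega_x(x)\le H(x/a',d/a')<t'.
\]
Choose $0<\eta_x<\min\{d/4,\delta-d\}$ such that $\omega_x<t'$ on $|z-x|\le2\eta_x$. Cover $[-1,1]$ by finitely many of the intervals $(x-\eta_x,x+\eta_x)$, and let $\eta$ be the least of their radii. These choices depend only on $\delta$ and $t$.

Each $\mu_j$ lies in one of these intervals, and then $\Sigma_2\subset K_x$ by Assumption 1. Lemma \ref{lm:res}, rescaled to the disk $|z|<a'$ and used with $\epsilon=t-t'$, bounds $\|(zI-T)^{-1}\|$ by a constant times $\kappa_2^t$ on $|z-\mu_j|\le\eta$. Only finitely many constants occur, so Lemma \ref{lm:local} gives \eqref{eq:one}.

For the negative statement, take $K_1=\{0\}$ and $K_2=[-\beta,-\delta]\cup[\delta,\beta]$ with $\delta<\beta<1$. The difference $H(0,\delta)-\omega_{K_2}(0)$ is at most the harmonic measure at $0$, in the slit disk, of $(-1,-\beta)\cup(\beta,1)$. This tends to $0$ as $\beta\to1$. So if $t<\theta_*$, then $\omega_{K_2}(0)>t$ for some $\beta$, and Theorem \ref{thm:power}(a) shows that \eqref{eq:one} fails. \qed

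\end{document}
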